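# Sharp Limits on Replication Robustness in Collaborative Machine Learning Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a party can profit from joining a collaborative machine learning market several times with the same data and task. Ohrimenko, Tople and Tschiatschek showed that one such replica is unprofitable in their markets if performance is supermodular, and noted that this assumption is not necessary. We determine how far it can be relaxed in terms of curvature, for monotone performance that is unaffected by duplicated data.

The largest curvature that guarantees robustness is exactly 4/5 for a single task. For multiple tasks it is exactly 4/11 against one replica and 1/3 against any number. The matching counterexamples use least-squares regression. In large single-task markets with bounded dataset sizes and a power-law learning curve of exponent $\beta\in(0,1)$, replication becomes profitable at $2/\beta-1$ times the average dataset size. Finally, we find the optimal trade-off between tolerated curvature and the reward of a sole data owner, over all balanced, anonymous, individually rational payments that are linear in large markets.

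## 1 Introduction

The data needed to train an accurate model is often spread over organizations that would each like to use that model. Hospitals that pool their records, for instance, all obtain a better diagnostic tool, but they contribute and benefit unequally. A market can settle the difference with payments. Since data is free to copy, these payments should not reward a party for entering under several names.

Ohrimenko, Tople and Tschiatschek (2019), henceforth OTT, address this threat by making every seller a buyer. Each identity pays for the improvement on its own task, and the proceeds are divided by the Shapley value of a specially chosen characteristic function. OTT prove that one replica does not pay off if performance is supermodular, i.e., if a dataset never becomes less useful as other data is added.

Learning, however, typically has diminishing returns. For the plain Shapley value this is fatal: in a submodular game, a replica never lowers its owner's total payoff (Han et al. 2022). OTT remark in a footnote that supermodularity is not necessary in their markets, but do not quantify this. We give exact answers. Their single-task market is robust whenever marginal contributions fall by at most a factor of five, and five cannot be replaced by any larger number.

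Throughout, performance is monotone and unaffected by duplicates, and a replica copies both the data and the task of its owner. Our contributions are:

1. *Single task:* Curvature at most $4/5$ guarantees robustness for every market size and any number of replicas, and $4/5$ is optimal. We also find the exact threshold for each further replica.
2. *Multiple tasks:* The optimal constants are $4/11$ for one replica and $1/3$ for any number. In particular, checking one replica is not enough.
3. *Learning curves:* In large single-task markets with bounded dataset sizes and learning exponent $\beta\in(0,1)$, the threshold is a dataset $2/\beta-1$ times the average. At the rate $1/\sqrt n$, this is three times the average.
4. *Payment division:* Consider balanced, anonymous, individually rational payments that are linear in large markets and robust up to curvature $\kappa<1$. The largest asymptotic fraction of the buyers' gain that they can give a sole data owner is $(1+\sqrt{1-\kappa})/2$.

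## 2 Background and Notation

**Gain Functions.** Let $N$ be a set of $M$ parties. We write $G_j(S)\in[0,1]$ for the performance, on the validation task of party $j$, of the model trained from the data of $S\subseteq N$. Parties with the same task have the same gain function. Like OTT, we assume that $G_j$ is monotone and that duplicated data does not change it. Performance is measured relative to having no data, so $G_j(\emptyset)=0$. We abbreviate $S\cup\{i\}$ to $S+i$ and put $\Delta_iG(S)=G(S+i)-G(S)$. Party $i$ is *null* if $\Delta_iG\equiv0$.

**Curvature.** A gain function has *curvature at most* $\kappa\in[0,1]$ if
$$\Delta_iG(S')\ge(1-\kappa)\,\Delta_iG(S)\qquad\text{for all } i \text{ and } S\subseteq S'\subseteq N\setminus\{i\}.$$
This is the generalized curvature of Bian et al. (2017). Curvature $0$ is supermodularity. For submodular $G$, the notion is the total curvature of Conforti and Cornuéjols (1984). A market has curvature at most $\kappa$ if all its gain functions do *before* replication. We write $\gamma=1-\kappa$.

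**Shapley Values.** Let the parties arrive at independent uniform times in $[0,1]$. The Shapley value $\phi_i(w)$ is the expected increase of $w$ when $i$ arrives (Shapley 1953; Owen 1972). If $w(\emptyset)=0$, these values sum to $w(N)$.

## 3 The Collaborative Marketplace

We recall the market of OTT. Party $j$ pays its improvement $a_j=G_j(N)-G_j(\{j\})$, and the market collects $a=\sum_ja_j$. Let $D\subseteq N$ contain one party for each distinct task. The characteristic function is
$$w(S)=\sum_{d\in D}G_d(S)+\sum_{j\in S}\big[G_j(S)-G_j(\{j\})\big].$$
The net payoff of $j$ is $a\,\phi_j(w)/w(N)-a_j$. If $w(N)=0$, all gains vanish and all payoffs are zero. In the single-task market, $|D|=1$ and we write $G$ for the common gain.

### 3.1 Desired Properties

**Robustness to replication.** Suppose party $i$ enters with $k$ identities, each with its data and its task, while all other parties enter once. Let $T_k$ be the total net payoff of these identities. The market is *robust to one replica* if $T_2\le T_1$ for every $i$, which is Condition 1 of OTT. It is *robust* if $T_k\le T_1$ for every $i$ and $k$.

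**Revenue division.** In §6 we consider other payment division functions. Such a function assigns net payoffs $\pi_j(G)$ to every single-task market, of any size and curvature. Let $G^{(n)}$ denote $G$ with null parties added until there are $n$ parties.

**Definition 1.** A payment division function is *admissible* if it has the following properties.

- *Balance:* $\sum_j\pi_j(G)=0$.
- *Anonymity:* relabeling the parties relabels the payoffs.
- *Individual rationality:* $\pi_j(G)\ge-a_j$.
- *Linearity in large markets:* for gains $G_1,G_2$ on a fixed set containing $i$, and $\alpha_1,\alpha_2\ge0$ with $\alpha_1+\alpha_2\le1$,
$$\pi_i\big((\alpha_1G_1+\alpha_2G_2)^{(n)}\big)=\alpha_1\pi_i(G_1^{(n)})+\alpha_2\pi_i(G_2^{(n)})+o(n).$$

Its *share* is $\limsup_n\pi_i(u_i^{(n)})/n$, where $u_i(S)=\mathbf 1[i\in S]$.

The share is the fraction of the buyers' total gain that reaches the owner of all the useful data. Some such measure is needed, because making no payments at all is robust.

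## 4 Limits of the Market Instantiations

### 4.1 Single Validation Task

One replica changes the density of the first arrival time of $i$'s data from $1$ to $2(1-t)$. A given buyer has arrived by time $t$ with probability $t$. The effect of the replica on the income from this buyer is therefore an integral of $i$'s marginal contribution against $t(1-2t)$. This function has positive mass $1/24$ followed by negative mass $5/24$, which suggests the factor five.

The first term of $w$ lacks the factor $t$, and under diminishing returns it rewards replication. The main step of the proof shows that the replica's fee, together with the slack in the other terms, covers this reward at every market size. For further replicas, define
$$\kappa_k=\Big(1+\frac1k\Big)^k\frac{k+1}{3k+2}.$$
These constants start with $\kappa_1=4/5$ and $\kappa_2=27/32$, and increase to $e/3$. Appendix B proves the following.

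**Theorem 1.** *Let $k\ge1$.*

*(a) In every single-task market of curvature at most $\kappa_k$, every party has $T_{k+1}\le T_k$.*

*(b) For every $\kappa>\kappa_k$, there are arbitrarily large single-task markets with submodular gain of curvature at most $\kappa$ in which some party has $T_{k+1}-T_k=\Omega(M)$.*

*In particular, all single-task markets of curvature at most $\kappa$ are robust if and only if $\kappa\le4/5$.*

The honest market collects at most $M$, so the profit in (b) is a constant fraction of its revenue. The constant depends on $\kappa$ and $k$.

### 4.2 Multiple Validation Tasks

When tasks are distinct, each buyer also appears in the first sum of $w$, and its weight $t$ becomes $1+t$. Arriving very early now has value, so many replicas can succeed where one fails. Appendix C treats the replicating party's own task through its fee, and every other task through this weight.

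**Theorem 2.** *All multiple-task markets of curvature at most $\kappa$ are robust to one replica if and only if $\kappa\le4/11$. They are all robust if and only if $\kappa\le1/3$. Above either threshold, there are arbitrarily large markets with submodular gains in which the corresponding attack earns $\Omega(M)$.*

For $1/3<\kappa\le4/11$, there are thus markets that satisfy Condition 1 of OTT for every party and are still not robust.

## 5 Training with Power-Law Learning Curves

Suppose the parties hold disjoint datasets of sizes $x_j$, and the error decays as a power of the amount of distinct data:
$$G(S)=1-(1+x(S))^{-\beta},\qquad x(S)=\sum_{j\in S}x_j. \tag{1}$$
The curvature tends to $1$ as the market grows, so Theorem 1 gives no guarantee. In this regime, the fee of a replica and its extra income have the same order of magnitude. To leading order, the income is proportional to the size of the replicated dataset and the fee is independent of it. Comparing the two in Appendix D gives a threshold on $r_i=Mx_i/x(N)$, the size relative to the average.

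**Theorem 3.** *Fix $\beta\in(0,1)$, $\varepsilon>0$ and $0<x_-\le x_+$. For all sufficiently large $M$, every single-task market with gain (1) and sizes in $[x_-,x_+]$ satisfies the following for each party $i$.*

*(a) If $r_i\le2/\beta-1-\varepsilon$, then $T_{k+1}\le T_k$ for all $k\ge1$.*

*(b) If $r_i\ge2/\beta-1+\varepsilon$, then $T_2>T_1$.*

## 6 Other Payment Division Functions

The single-task payments of OTT are admissible and have share $1/2$ (Appendix E). We now ask how much better any admissible function can do.

**Payment Division.** Let $\theta=(1-\sqrt{1-\kappa})/2$. Each party $j$ pays each other party $i$ the amount
$$\int_\theta^1\mathbb E\,\Delta_iG(S_t+j)\,dt, \tag{2}$$
where $S_t$ contains each party other than $i$ independently with probability $t$. In effect, a buyer gets a random $\theta$-fraction of the datasets for free and pays for the rest.

**Optimality.** An admissible function may depend on the market size in an arbitrary way. In Appendix E we take limits along consecutive sizes, and show that any excess over the share of (2) would grow geometrically as parties are removed.

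**Theorem 4.** *Let $0\le\kappa<1$. Every admissible payment division function that is robust to one replica on all submodular markets of curvature at most $\kappa$ has share at most*
$$\frac{1+\sqrt{1-\kappa}}2 .$$
*The payments (2) are admissible, attain this share, and are robust on all single-task markets of curvature at most $\kappa$.*

At curvature $4/5$, the share $1/2$ of OTT can therefore be raised to $(1+1/\sqrt5)/2\approx0.72$, and no further within this class. The bound does not cover nonlinear rules, such as those that detect and penalize copies.

## 7 Related Work

We group earlier work into *replication-robust marketplaces* and *tools from cooperative game theory*.

**Replication-robust marketplaces.** The closest work is OTT, whose model we use and whose robustness theorems concern curvature $0$ and one replica. Agarwal, Dahleh and Sarkar (2019) identified the replication problem in data markets and discount Shapley values by similarity. Han et al. (2022) characterize the semivalues that are robust on all submodular games, in a setting without participation fees. Their Robust Shapley value down-weights small coalitions, and (2) follows that idea. We add the dependence on curvature and a matching bound. Falconer, Kazempour and Pinson (2023) obtain robustness in regression markets through interventional expectations. Burnat and Davidson (2026) show that exact Shapley payments are not false-name-proof, and compute semivalues over clusters of similar data. To our knowledge, no curvature or learning-curve threshold was known for the markets of OTT.

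**Tools from cooperative game theory.** The integral form of the Shapley value is due to Owen (1972). Our treatment of the normalization by $w(N)$ extends Lemma 2 of OTT. Averaging marginal contributions by coalition size, as in our Lemma 5, is also the approach of Han et al. Lemma 7 adapts the representation of semivalues by Dubey, Neyman and Weber (1981) to limits of balanced payments.

## 8 Future Work

Three questions remain open. *Small markets:* Our counterexamples have many buyers, and the threshold for a fixed $M$ may be higher. *Partial replicas:* Identities that submit subsets of their owner's data, or different tasks, are outside our model. *Equilibria:* Above the thresholds several parties may replicate at once, and we do not know the resulting payoffs.

## Appendix A Proof Details

This section collects the lemmas shared by both markets. Lemma 1 gives a formula for the payoffs, Lemmas 2 and 3 bound its terms, and Lemma 4 constructs the counterexamples.

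Fix the replicating party $i$ and choose $D$ so that $i\in D$. Let $O=N\setminus\{i\}$, and let $S_t\subseteq O$ be the parties that have arrived by time $t$. Integrals without limits are over $[0,1]$. Define
$$C(t)=\mathbb E\Big[\sum_{d\in D}\Delta_iG_d(S_t)+\sum_{j\in S_t}\Delta_iG_j(S_t)\Big],\qquad F=\int\mathbb E\big[G_i(N)-G_i(S_t+i)\big]dt,$$
$$U_k=\int k(1-t)^{k-1}C(t)\,dt-kF.$$
Put $g=\sum_{d\in D}G_d(N)$, which we may assume is positive. With $k$ identities, the market collects $A_k=a+(k-1)a_i$, and the grand coalition has value $W_k=A_k+g$. Let $\lambda_k=A_k/W_k$.

**Lemma 1.** *For $1\le\ell<k$,*
$$\lambda_k(U_k-U_\ell)-(k-\ell)(1-\lambda_k)\ \le\ T_k-T_\ell\ \le\ \lambda_k(U_k-U_\ell).$$

*Proof.* An identity of $i$ that arrives at time $t$ adds its own term $G_i(S_t+i)-G_i(\{i\})$ to $w$. The mean of this term is $a_i-F$. Only the first identity changes the other terms. It does so by $C(t)$ in expectation, and its arrival time has density $k(1-t)^{k-1}$. The $k$ identities therefore have total Shapley value $U_k+ka_i$.

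The other parties have total Shapley value $V_k=W_1-a_i-U_k$, which lies in $[0,W_k]$ because $w$ is monotone. By balance, $T_k=a-a_i-\lambda_kV_k$. Hence
$$T_k-T_\ell=\lambda_k(U_k-U_\ell)-(\lambda_k-\lambda_\ell)V_\ell .$$
Finally, $(\lambda_k-\lambda_\ell)V_\ell=(k-\ell)a_i\cdot\frac g{W_k}\cdot\frac{V_\ell}{W_\ell}$ lies between $0$ and $(k-\ell)(1-\lambda_k)$. ∎

We use two kernels:
$$K_k(t)=\frac{d}{dt}\big[t(1-t)^k\big]=(1-t)^k-kt(1-t)^{k-1},\qquad J_k(t)=k(1-t)^{k-1}-1.$$
They satisfy
$$U_{k+1}-U_k=\int K_kC-F,\qquad U_k-U_1=\int J_kC-(k-1)F. \tag{3}$$
Since $K_k$ is a difference of two probabilities, $|K_k|\le1$.

Call a bounded measurable function $\delta\ge0$ *$\gamma$-increasing* if $\delta(t')\ge\gamma\delta(t)$ whenever $t\le t'$. If $G$ has curvature at most $1-\gamma$ and $Z_t\subseteq O$ is a random set that grows with $t$, then $\mathbb E\Delta_iG(Z_t)$ is $\gamma$-increasing.

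**Lemma 2.** *Let $\gamma>0$. Let $P$ be integrable, nonnegative on $[0,\tau)$ and nonpositive on $(\tau,1]$, with $\int_0^\tau P\le\gamma\int_\tau^1|P|$. Then $\int P\delta\le0$ for every $\gamma$-increasing $\delta$.*

*Proof.* Let $z=\inf_{t\ge\tau}\delta(t)$. Then $\delta\le z/\gamma$ on $[0,\tau]$, so $\int P\delta\le(z/\gamma)\int_0^\tau P-z\int_\tau^1|P|\le0$. ∎

The next lemma says that a drop in $i$'s marginal contribution forces a fee.

**Lemma 3.** *If $G$ has curvature at most $\kappa>0$ and $S\subseteq S'\subseteq O$, then*
$$G(N)-G(S+i)\ge\frac\gamma\kappa\big(\Delta_iG(S)-\Delta_iG(S')\big).$$

*Proof.* Let $Y=G(S'+i)-G(S+i)$. Adding the members of $S'\setminus S$ one at a time and applying the curvature bound to each gives
$$Y\ge\gamma\big(G(S')-G(S)\big)=\gamma\big(Y+\Delta_iG(S)-\Delta_iG(S')\big).$$
Rearrange, and use $G(N)-G(S+i)\ge Y$. ∎

**Lemma 4.** *Let $\kappa\in(0,1)$ be rational, let $\tau\in(0,1)$, and put $\delta^\tau(t)=\gamma+\kappa\mathbf 1[t<\tau]$. Let $\omega(t)=t$ in the single-task case and $\omega(t)=1+t$ in the multiple-task case. Suppose $\ell<k$ and*
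$$\int\big[k(1-t)^{k-1}-\ell(1-t)^{\ell-1}\big]\,\omega(t)\,\delta^\tau(t)\,dt>0. \tag{4}$$
*Then there are arbitrarily large least-squares markets, with submodular gains of curvature at most $\kappa$, in which some party has $T_k-T_\ell=\Omega(M)$.*

*Proof.* Write $\kappa=p'/(p+p')$ with positive integers $p,p'$. Take a set $H=\{1,\dots,R\}$ of data holders, and let $q=\lceil\tau R\rceil$ and $L=pR+p'q$. The task is to learn the identity map on $\mathbb R^L=\mathbb R^{pR}\oplus(\mathbb R^q)^{p'}$ from examples $(x,x)$.

Holder $h$ owns $p$ standard basis vectors of $\mathbb R^{pR}$ that nobody else owns. In each of the $p'$ blocks $\mathbb R^q$, it also owns the vector $(1,h,\dots,h^{q-1})$. There are $m$ further parties whose only example is $(0,0)$.

Minimum-norm least squares returns the orthogonal projection onto the span of the training inputs, so duplicates have no effect. Each validation set is an orthonormal basis of $\mathbb R^L$. In the single-task case all parties use the same basis, and otherwise they all use different ones. The gain is one minus the mean squared error, which equals the dimension of the span divided by $L$. Any $q$ of the Vandermonde vectors are independent, so every task has gain
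$$G(S)=\frac{ps+p'\min(s,q)}L,\qquad s=|S\cap H|.$$
This function is submodular, has curvature at most $\kappa$, and satisfies $G(N)=1$.

For $i\in H$ we have $\mathbb E\Delta_iG(S_t)=\frac{p+p'}L\delta_R(t)$, where
$$\delta_R(t)=\gamma+\kappa\Pr[\mathrm{Bin}(R-1,t)<q].$$
As $R\to\infty$, $\delta_R(t)\to\delta^\tau(t)$ for $t\ne\tau$. By bounded convergence, we can fix $R$ so that (4) holds with $\delta_R$ in place of $\delta^\tau$.

Now let $m\to\infty$. Uniformly in $t$, we have $C(t)=m\frac{p+p'}L\omega(t)\delta_R(t)+O(1)$, and $F\le1$. Thus $U_k-U_\ell=\Omega(m)$. Since $a\ge m$ and $g\le m+R$, we have $\lambda_k\ge m/(2m+R)$. Lemma 1 completes the proof. ∎

## Appendix B Single Validation Task: Proof Details

Let $\delta(t)=\mathbb E\Delta_iG(S_t)$. With a single task,
$$C(t)=\mathbb E\big[(1+|S_t|)\Delta_iG(S_t)\big]=\delta(t)+t\sum_{j\in O}\mathbb E\Delta_iG(S_t+j). \tag{5}$$

**Claim 1.** *The sequence $\kappa_k$ increases strictly to $e/3$. The kernel $K_k$ changes sign from positive to negative at $\tau=1/(k+1)$, and*
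$$\int_0^\tau tK_k=(1-\kappa_k)\int_\tau^1t|K_k|.$$

*Proof.* For real $k\ge1$, the derivative of $\ln\kappa_k$ is $\ln(1+1/k)-1/(k+2/3)$. It is positive because $\ln(1+1/k)\ge1/(k+1/2)$. The limit and the sign change are immediate.

Integration by parts gives $\int tK_k=-\frac1{(k+1)(k+2)}$ and
$$\int_\tau^1t|K_k|=\tau^2(1-\tau)^k+\frac{\tau(1-\tau)^{k+1}}{k+1}+\frac{(1-\tau)^{k+2}}{(k+1)(k+2)}=\frac1{(k+1)(k+2)\kappa_k}.$$
Adding these two identities proves the claim. ∎

**Lemma 5.** *If $G$ has curvature at most $4/5$, then $U_2\le U_1$.*

*Proof.* For $0\le s<M$, let $z_s$ and $F_s$ be the averages of $\Delta_iG(S)$ and $G(N)-G(S+i)$ over the sets $S\subseteq O$ of size $s$. Averaging the curvature bound and Lemma 3 over a random chain of sets gives
$$z_s\le5z_{s'},\qquad F_s\ge(z_s-z_{s'})/4\qquad(s\le s'). \tag{6}$$
We have $\int\Pr[|S_t|=s]\,dt=\frac1M$ and $\int t\Pr[|S_t|=s]\,dt=\frac{s+1}{M(M+1)}$. Since $K_1=1-2t$, equations (3) and (5) give
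$$M(M+1)(U_2-U_1)=\sum_{s=0}^{M-1}\big[c_sz_s-(M+1)F_s\big],\qquad c_s=(s+1)(M-1-2s).$$

Let $h=\lfloor M/2\rfloor$ and $z=\min_{s\ge h}z_s\ge0$. For $s\ge h$ we have $c_s\le0$ and $F_s\ge0$, so the summand is at most $c_sz$.

For $s<h$, both factors of $c_s$ are positive integers. Hence $M+1=2(s+1)+(M-1-2s)\le3c_s$. By (6), the summand is at most
$$\Big(c_s-\frac{M+1}4\Big)z_s+\frac{M+1}4z\ \le\ \big(5c_s-(M+1)\big)z.$$

The whole sum is therefore at most $z$ times
$$\sum_{s<M}c_s+4\sum_{s<h}c_s-h(M+1)=-\frac{M(M^2-1)}6+\frac{4h(h+1)(3M+1-4h)}6-h(M+1).$$
For $M=2h$, this equals $\frac{h(2h+1)}6[-(4h-2)+(4h+4)-6]=0$. For $M=2h+1$, it equals $\frac{h(h+1)}6[-(8h+4)+(8h+16)-12]=0$. ∎

**Lemma 6.** *If $k\ge2$ and $G$ has curvature at most $\kappa_k$, then $U_{k+1}\le U_k$.*

*Proof.* Put $\kappa=\kappa_k$. By Claim 1 and Lemma 2, $\int tK_k\,\mathbb E\Delta_iG(S_t+j)\le0$ for every $j\in O$. By (3) and (5), it remains to show that $\int K_k\delta\le F$.

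Let $f_0(t)=\mathbb EG(S_t)$ and $f_1(t)=\mathbb EG(S_t+i)$, so that $\delta=f_1-f_0$. Integration by parts gives
$$\int K_k\delta-F=\int t(1-t)^k(f_0'-f_1')-\int tf_1'.$$
The derivatives are
$$f_0'(t)=\sum_{j\in O}\mathbb E\Delta_jG(S_t\setminus\{j\}),\qquad f_1'(t)=\sum_{j\in O}\mathbb E\Delta_jG\big((S_t\setminus\{j\})+i\big).$$
The curvature bound thus gives $f_1'(t')\ge\gamma f_0'(t)$ for $t\le t'$.

Let $b(t)=\min_{t'\ge t}f_1'(t')$. This function is nonnegative and nondecreasing, with $f_1'\ge b$ and $f_0'\le b/\gamma$. Hence
$$\int K_k\delta-F\le\int t\Big[\frac\kappa\gamma(1-t)^k-1\Big]b(t)\,dt.$$
The bracket is decreasing. By Lemma 2 for $1$-increasing functions, the right side is nonpositive provided that $\kappa/\gamma\le(k+1)(k+2)/2$. For $k=2$ we have $\kappa/\gamma=27/5<6$. For $k\ge3$ we have $\kappa<e/3<10/11$, so $\kappa/\gamma<10$. ∎

**Proof of Theorem 1.** Part (a) follows from Lemmas 1, 5 and 6.

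For (b), decrease $\kappa$ to a rational number in $(\kappa_k,1)$ and take $\tau=1/(k+1)$. Claim 1 gives
$$\int tK_k\delta^\tau=(\kappa-\kappa_k)\int_\tau^1t|K_k|>0,$$
so Lemma 4 applies to $k+1$ and $k$ identities. The final statement follows because $\kappa_k\ge\kappa_1=4/5$. ∎

## Appendix C Multiple Validation Tasks: Proof Details

**Claim 2.** *Let $k\ge2$, let $\tau=1-k^{-1/(k-1)}$ be the zero of $J_k$, and let $\omega(t)$ be $t$ or $1+t$. The ratio $\int_0^\tau\omega J_k\big/\int_\tau^1\omega|J_k|$ is at most $2/3$. For $k=2$ it is at most $7/11$.*

*Proof.* Let $I=\int_0^\tau\omega J_k$. For both weights, $\int\omega J_k=-\frac{k-1}{2(k+1)}$. The ratio is therefore $I/\big(I+\frac{k-1}{2(k+1)}\big)$, which increases with $I$. It suffices to treat $\omega=1+t$.

For $k=2$ we have $I=7/24$, and the ratio is $7/11$.

For $k\ge3$, we use that $J_k$ is decreasing and that $\int_0^\tau J_k=(1-\tau)\frac{k-1}k$. Chebyshev's integral inequality gives
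$$I\le\Big(1+\frac\tau2\Big)(1-\tau)\frac{k-1}k=\Big(1-\frac{\tau(1+\tau)}2\Big)\frac{k-1}k .$$
Put $x=2/(k+1)\le1/2$. The inequality $\ln k\ge2(k-1)/(k+1)$ gives $\tau\ge1-e^{-x}\ge x-x^2/2$. Hence $\tau(1+\tau)\ge x+x^2/2-x^3\ge x$. It follows that $I\le\frac{k-1}{k+1}$, so the ratio is at most $2/3$. ∎

**Proof of Theorem 2.** *Robustness.* Take $\kappa=1/3$ and any $k\ge2$, or $\kappa=4/11$ and $k=2$. We split $C$ according to the party $j$ whose gain $G_j$ appears in each term.

- A party $j\in O\setminus D$ contributes $t\,\mathbb E\Delta_iG_j(S_t+j)$.
- A party $j\in O\cap D$ contributes $\mathbb E[(1+\mathbf 1[j\in S_t])\Delta_iG_j(S_t)]=(1+t)\,\mathbb E\Delta_iG_j(Z_t)$. Here $Z_t$ independently contains $j$ with probability $2t/(1+t)$ and each other member of $O$ with probability $t$. These probabilities increase, so the sets $Z_t$ can be coupled to grow with $t$.
- Party $i$ contributes $\delta(t)=\mathbb E\Delta_iG_i(S_t)$.

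By Claim 2 and Lemma 2, terms of the first two kinds have nonpositive integral against $J_k$.

For the last term, let $b(t)=\min_{t'\ge t}\delta(t')$. Since $b$ is nondecreasing and $\int J_k=0$, Lemma 2 gives $\int J_kb\le0$. The curvature is at most $1/2$, so Lemma 3 gives $F\ge\int(\delta-b)$. As $J_k\le k-1$ and $\delta\ge b$,
$$\int J_k\delta\le\int J_k(\delta-b)\le(k-1)F.$$
Thus $U_k\le U_1$ by (3), and $T_k\le T_1$ by Lemma 1.

*Counterexamples.* We may decrease $\kappa$ to a rational number below $1$ that is still above the relevant threshold. If $\kappa>4/11$, then
$$\int(1+t)J_2\,\delta^{1/2}=\frac{7-11\gamma}{24}>0.$$
If $\kappa>1/3$, then for fixed $\tau$,
$$\lim_{k\to\infty}\int(1+t)J_k\,\delta^\tau=1-\frac{3\gamma}2-\kappa\Big(\tau+\frac{\tau^2}2\Big).$$
This is positive for small $\tau$, because $\gamma<2/3$. Fix such a $\tau$ and then a large $k$. In both cases Lemma 4 applies with $\ell=1$. ∎

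## Appendix D Learning Curves: Proof Details

**Proof of Theorem 3.** If the theorem fails, it fails along a sequence of markets with $M\to\infty$. Passing to a subsequence, we may assume that $r_i\to r$. Let $X=x(O)=\Theta(M)$, so that $Mx_i/X\to r$.

We first bound the integrands. By the mean value theorem and $1+x(S)=\Theta(1+|S|)$, both $(1+|S|)\Delta_iG(S)$ and $G(N)-G(S+i)$ are $O((1+|S|)^{-\beta})$. Jensen's inequality gives
$$\mathbb E(1+|S_t|)^{-\beta}\le\big(\mathbb E(1+|S_t|)^{-1}\big)^\beta\le(Mt)^{-\beta}.$$
Hence $X^\beta C(t)$ and $X^\beta\,\mathbb E[G(N)-G(S_t+i)]$ are $O(t^{-\beta})$, uniformly along the sequence.

Next fix $t>0$. By Hoeffding's inequality, $|S_t|=tM+O(M^{2/3})$ and $x(S_t)=tX+O(M^{2/3})$, except with probability $\exp(-\Omega(M^{1/3}))$. The random variables above are bounded, so the exceptional event contributes $o(X^{-\beta})$. Therefore
$$X^\beta C(t)\to r\beta t^{-\beta},\qquad X^\beta\,\mathbb E[G(N)-G(S_t+i)]\to t^{-\beta}-1.$$
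By dominated convergence, both limits hold in $L^1[0,1]$.

Since $|K_k|\le1$, equation (3) and an integration by parts give, uniformly in $k$,
$$X^\beta(U_{k+1}-U_k)=r\beta^2\int t^{-\beta}(1-t)^k\,dt-\frac\beta{1-\beta}+o(1).$$
The main term decreases with $k$. At $k=1$ it equals
$$\frac\beta{1-\beta}\Big(\frac{r\beta}{2-\beta}-1\Big).$$

If $r<2/\beta-1$, this is negative. For large $M$ we then have $U_{k+1}<U_k$ for all $k$, and Lemma 1 gives (a).

If $r>2/\beta-1$, then $U_2-U_1=\Omega(M^{-\beta})$. Every party has $a_j\ge(1+x_+)^{-\beta}-o(1)$, and $g\le1$, so $1-\lambda_2=O(1/M)$. Lemma 1 gives $T_2-T_1\ge\Omega(M^{-\beta})-O(1/M)>0$, which is (b). Both cases contradict the choice of the sequence. ∎

## Appendix E Other Payment Division Functions: Proof Details

The payments of OTT are balanced and anonymous, and they are individually rational because $w$ is monotone. In the market $G^{(n)}$ with $G\not\equiv0$, we have $\lambda_1\to1$ and $T_1=\lambda_1(U_1+a_i)-a_i$. By (5), $T_1/n\to\int t\,\mathbb E\Delta_iG(S_t)\,dt$. This limit is linear in $G$ and equals $1/2$ for $G=u_i$, as stated in §6.

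Now let $\pi$ be any admissible function, with share $\sigma$. In a market of $n$ parties, its payoffs lie in $[-1,n]$. Choose a nonprincipal ultrafilter $\mathcal U$ on the positive integers along which $\pi_i(u_i^{(n)})/n\to\sigma$. For $\ell\ge0$ and a gain $G$ on a finite set $H\ni i$, define
$$\psi^\ell_i(G)=\lim_{n\to\mathcal U}\frac{\pi_i(G^{(n-\ell)})}n.$$

**Lemma 7.** *For each $\ell$ there is a measurable $\rho_\ell:[0,1]\to[0,1]$ such that, for all $G$ and $i$,*
$$\psi_i^\ell(G)=\int\rho_\ell(t)\,\mathbb E\Delta_iG(S_t)\,dt.$$

*Proof.* Write $\psi=\psi^\ell$. It is anonymous, unchanged by adding null parties, and nonnegative by individual rationality. It satisfies the linearity identity of Definition 1 exactly. It therefore extends linearly to all set functions that vanish at $\emptyset$.

By anonymity, all null parties receive the same payoff. This payoff is at least $-G(H)$. By balance and individual rationality, the null parties together receive at most $|H|$. Hence $\psi$ vanishes on null parties, and
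$$\sum_{i\in H}\psi_i(G)\le G(H). \tag{7}$$

Let $u_Q(S)=\mathbf 1[Q\subseteq S]$, and put $\mu_s=\psi_i(u_Q)$ for $i\in Q$ and $|Q|=s+1$. For $B$ disjoint from $Q$, the function
$$u_Q(S)\prod_{b\in B}(1-u_b(S))+\mathbf 1[S\cap B\ne\emptyset]$$
is monotone, and $i$ is null in its second term. Applying $\psi_i$ gives $\sum_l(-1)^l\binom{|B|}l\mu_{s+l}\ge0$.

Hausdorff's moment theorem states that a sequence satisfying these inequalities for all $s,|B|\ge0$ has the form $\mu_s=\int t^s\,d\mu$, for a finite nonnegative measure $\mu$ on $[0,1]$. Thus $\psi_i(G)=\int\mathbb E\Delta_iG(S_t)\,d\mu$ holds on the basis $\{u_Q\}$, and hence for all $G$.

Finally, let $f$ be nondecreasing and continuously differentiable, with $f(0)=0$ and $f(1)\le1$. Take $G(S)=f(|S|/|H|)$. Then $\sum_{i\in H}\mathbb E\Delta_iG(S_t)$ is the derivative of the Bernstein polynomial of $f$, which converges uniformly to $f'$ as $|H|\to\infty$. By (7), $\int f'\,d\mu\le\int f'\,dt$. Up to scaling, $f'$ is an arbitrary nonnegative continuous function. So $\mu$ has a density bounded by $1$. ∎

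**Proof of Theorem 4.** *The bound.* On $R$ parties, take
$$G(S)=\frac{\gamma|S|+\kappa\min(|S|,\lceil R/2\rceil)}R,$$
which is submodular with curvature at most $\kappa$. Replicating $i$ once in $G^{(n-\ell-1)}$ yields a market of $n-\ell$ parties. At time $t$, each of the two identities has expected marginal contribution $(1-t)\,\mathbb E\Delta_iG(S_t)$.

Apply robustness and Lemma 7, multiply by $R$, and let $R\to\infty$ as in Lemma 4. With $\delta(t)=\gamma+\kappa\mathbf 1[t<1/2]$, we obtain
$$\int2(1-t)\,\delta\rho_\ell\le\int\delta\rho_{\ell+1}.$$
Writing $y_\ell=\int\delta\rho_\ell\in[0,1]$, this says that $y_{\ell+1}-y_\ell\ge\int(1-2t)\delta\rho_\ell$.

Let $\rho^*=\mathbf 1[t\ge\theta]$ and $y^*=\int\delta\rho^*$. Since $1-2\theta=\sqrt\gamma$,
$$\int(1-2t)\delta\rho^*=\frac{(1-2\theta)^2}4-\frac\gamma4=0.$$
Moreover, $(\theta-t)(\rho_\ell-\rho^*)\ge0$ pointwise. Therefore
$$y_{\ell+1}-y_\ell\ge\int(1-2t)\,\delta\,(\rho_\ell-\rho^*)\ge\sqrt\gamma\,(y_\ell-y^*).$$
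By induction, $y_\ell-y^*\ge(1+\sqrt\gamma)^\ell(y_0-y^*)$. The $y_\ell$ are bounded and $\gamma>0$, so $y_0\le y^*$. It follows that
$$\sigma=\int\rho_0=y_0+\kappa\int_{1/2}^1\rho_0\le y^*+\frac\kappa2=\int\rho^*=1-\theta=\frac{1+\sqrt{1-\kappa}}2.$$

*The construction.* The payments (2) are balanced, anonymous and linear. Let $Z_t$ contain each party other than $j$ independently with probability $t$. Summed over $i\ne j$, the integrands in (2) equal $\frac d{dt}\mathbb EG(Z_t+j)$. Party $j$ thus pays $G(N)-\mathbb EG(Z_\theta+j)\le a_j$ in total, and it receives a nonnegative amount. This gives individual rationality. For $G=u_i$, every other party pays $1-\theta$ to $i$, so the share is $1-\theta$.

Suppose $i$ uses $k$ identities. They pay each other nothing, and each pays the other parties the same nonnegative amount that $i$ paid alone. Together they receive
$$\int_\theta^1k(1-t)^{k-1}\,\mathbb E\Delta_iG(S_t+j)\,dt$$
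from party $j$. To prove $T_{k+1}\le T_k$, it is enough to show that $\int_\theta^1K_k\,\mathbb E\Delta_iG(S_t+j)\,dt\le0$.

Let $\tau=1/(k+1)$. If $\theta\ge\tau$, then $K_k\le0$ on $[\theta,1]$ and we are done. Otherwise, $K_k\mathbf 1[t\ge\theta]$ has positive mass $\tau(1-\tau)^k-\theta(1-\theta)^k$ and negative mass $\tau(1-\tau)^k$. Lemma 2 then applies provided that $\theta(1-\theta)^k\ge\kappa\tau(1-\tau)^k$. This holds because $\theta(1-\theta)=\kappa/4\ge\kappa\tau(1-\tau)$ and $1-\theta\ge1-\tau$. ∎
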